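\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.54cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dem}{d_{\mathrm{EM}}}
\newcommand{\dtr}{d_{\mathrm{tr}}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sR}{\mathsf{R}}
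\newcommand{\eps}{\epsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{Testing vs Tolerant Testing for Index-Invariant Properties\\ of Quantum Huge Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chakraborty, Fischer, Ghosh, Levi, Mishra and Sen proved that in the Huge Object model, constant-query testability of an index-invariant property implies constant-query distance estimation. We study this question when the input is a state of $n$ qudits, a query fetches one qudit of one copy, and distance is the normalized quantum Wasserstein distance of order $1$.

The implication fails, and a sharp threshold takes its place. Let $\varphi(x)=\frac12\big(x+\sqrt{4x-3x^2}\big)$. If $\eps_2>\varphi(\eps_1)$, then every constant-query testable index-invariant property has a constant-query $(\eps_1,\eps_2)$-tolerant test. For large $n$ the overhead is polynomial, and the tolerant test uses only non-adaptive single-qudit measurements. If $\eps_1<\eps_2<\min\{\varphi(\eps_1),1/2\}$, then in some fixed local dimension there is a constant-query testable index-invariant property whose $(\eps_1,\eps_2)$-tolerant tests need $2^{\Omega(n)}$ copies. For qubits, the exponential bound holds whenever $\eps_1<\eps_2<\sqrt{\eps_1}$, already for the property of being $\ket{0^n}$.
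\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents
\newpage

\section{Introduction}

A property test has to accept only the inputs that satisfy the property exactly. An $(\eps_1,\eps_2)$-tolerant test~\cite{PRR06} has to accept the inputs that are $\eps_1$-close to the property and reject those that are $\eps_2$-far. Having tolerant tests for all $\eps_1<\eps_2$ amounts to being able to estimate the distance. For general properties this is much harder than testing~\cite{FF06}. Symmetry can close the gap: Fischer and Newman~\cite{FN07} proved that every testable property of dense graphs is estimable.

Chakraborty, Fischer, Ghosh, Levi, Mishra and Sen~\cite{CFGLMS24} brought this principle to the Huge Object model of Goldreich and Ron~\cite{GR23}. There the input is a distribution over long strings, the algorithm pays for each symbol of a sample that it reads, and distance is the Earth Mover distance. The relevant symmetry is \emph{index-invariance}~\cite{CFGMS23}, that is, invariance under permuting the $n$ coordinates. They proved that every testable index-invariant property is estimable.

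A many-body quantum state is a huge object of the same kind. One has independent copies of it, and would like to touch only a few of the $n$ sites in each. Tolerance matters here because a prepared state has some noise at every site. The Earth Mover distance has an established extension to this setting, due to De Palma, Marvian, Trevisan and Lloyd~\cite{DMTL21}. We therefore consider the \emph{quantum Huge Object model}. The input is a state on $(\C^d)^{\otimes n}$. A query classically names a copy and a site, and hands that qudit to the algorithm. The algorithm may be adaptive and may measure its qudits jointly. On diagonal states this is the model of~\cite{GR23}.

We ask how much tolerance index-invariance guarantees in this model. The answer is given by the function
\[
\varphi(x)=\frac{x+\sqrt{4x-3x^2}}{2},\qquad 0\le x\le 1,
\]
which satisfies $\sqrt x\le\varphi(x)\le\sqrt x+x/2$. We call a property \emph{testable} if for every $\eps>0$ it has an $\eps$-test whose number of queries is independent of $n$.

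\begin{theorem}[The tolerance threshold]\label{thm:main}
Let $0<\eps_1<\eps_2<1/2$.
\begin{enumerate}
\item If $\eps_2>\varphi(\eps_1)$, then in every local dimension, every testable index-invariant property has an $(\eps_1,\eps_2)$-tolerant test whose number of queries is independent of $n$.
\item If $\eps_2<\varphi(\eps_1)$, then in some local dimension there is a testable index-invariant property for which every $(\eps_1,\eps_2)$-tolerant test uses $2^{\Omega(n)}$ copies.
\end{enumerate}
\end{theorem}

Thus the classical threshold $\eps_2=\eps_1$ moves to an arc of the ellipse $\eps_1^2-\eps_1\eps_2+\eps_2^2=\eps_1$. Across this arc the worst-case cost jumps from constant to exponential. The positive half holds without the restriction $\eps_2<1/2$, and has polynomial overhead.

\begin{theorem}\label{thm:upper}
For all $Q\ge1$, $d\ge2$ and $\eta\in(0,1)$ there is $q=\poly(Q,d,1/\eta)$ for which the following holds. Let $n\ge q$, and let $\calP$ be an index-invariant property of states on $(\C^d)^{\otimes n}$ that has an $\eps$-test with $Q$ queries. Then for every $\eps_1\in[0,1]$, $\calP$ has an $(\eps_1,\varphi(\eps_1)+\eps+\eta)$-tolerant test with $q$ queries. This test is non-adaptive, and applies one fixed measurement to each queried qudit separately.
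\end{theorem}

The negative half holds for very simple properties. For $D\ge1$, let site $j$ consist of a qubit $\sA_j$ and a $D$-dimensional register $\sB_j$. Let $\calZ_D$ be the property that all the qubits $\sA_j$ are in the state $\ket0$. In particular, $\calZ_1$ contains only the $n$-qubit state $\ket{0^n}$.

\begin{theorem}\label{thm:lower}
The property $\calZ_D$ is index-invariant and has an $\eps$-test with $O(1/\eps^2)$ queries. For fixed $0<\eps_1<\eps_2<1$, every $(\eps_1,\eps_2)$-tolerant test for $\calZ_D$ uses $2^{\Omega(n)}$ copies, even if it measures entire copies jointly, in each of the following cases:
\begin{enumerate}
\item $D=1$ and $\eps_2<\sqrt{\eps_1}$;
\item $\eps_2<\min\{\varphi(\eps_1),1/2\}$, and $D\ge16^{1/(1-2\eps_2)}$ is fixed.
\end{enumerate}
\end{theorem}

For example, taking $\eps_1=1/4$ shows that estimating the normalized Wasserstein distance from $\ket{0^n}$ to within $1/9$ takes exponentially many copies. For a classical distribution, the same quantity is just the probability that a random coordinate equals $1$.

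We do not determine the threshold when $\eps_2\ge1/2$, or what happens on the curve itself. For qubits we locate the threshold between $\sqrt{\eps_1}$ and $\varphi(\eps_1)\le\sqrt{\eps_1}+\eps_1/2$. Our upper bounds concern queries and not running time.

\subsection{Technical overview}

The proof in~\cite{CFGLMS24} writes the input as a mixture of nearly product distributions, called a \emph{detailing}. It uses an optimal coupling to detail the input and a nearby member of the property together. It then changes single-site marginals, called \emph{types}, one coordinate at a time. We follow this plan, but each of the three steps needs a different argument.

\subsubsection{Good arrays}
A canonical test sees an array of qudits, whose rows are copies and whose columns are sites. We show that after measuring polynomially many other rows and columns, a small block of the array is close in trace distance to a product state. The state of each entry depends only on a global label, a row label and a column label. We also show that any short labels can be regenerated from single-qudit measurements of few rows and columns. Labels can therefore be moved between two inputs that such measurements cannot distinguish.

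\subsubsection{A substitute for couplings}
The quantum Wasserstein distance is not defined through couplings, so closeness of $\rho$ and $\tau$ supplies no joint distribution to condition on. We detail the two states separately and then couple the detailings. If no good coupling existed, duality would give a separating function. We smooth this function and evaluate it on unbiased estimates of the single-qudit states. The result is an observable with quantum Lipschitz constant $1+o(1)$ that separates $\rho$ from $\tau$. To obtain the exact threshold, this step must not lose a constant factor.

\subsubsection{The price of changing a type}
A classical marginal can be moved by $x$ while changing the symbol with probability $x$. Moving a quantum marginal also disturbs the coherence between that qudit and the rest of the system, which a test may be unable to see. We show that the total disturbance can be kept at $\varphi(x)$ or below. This is the only step whose loss cannot be made arbitrarily small.

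\subsubsection{Forcing the full price}
Resetting a qubit in the state $\operatorname{diag}(1-x,x)$ costs $\varphi(x)$ if the qubit is purified by a reference system that cannot be modified. We make the references expensive to modify by storing them in a random code spread over all the sites. We hide the code by mixing exponentially many random local rotations of it. The distance bound is certified by the logarithm of a weighted sum over the errors of the code. The restriction $\eps_2<1/2$ comes from the number of errors that the code can handle.

\subsection{Relation to prior works}

The closest earlier work is~\cite{CFGLMS24}, from which we take the question and the plan above. Its overhead is an iterated exponential. For dense graphs, the bounds of~\cite{FN07} were improved by Gishboliner, Kushnir and Shapira~\cite{GKS23}. Carenini and Seth~\cite{CS26} recently made them polynomial, using short vertex labels that are found by boosting and handled by a subsampling theorem. Short labels are behind our polynomial bound too. On diagonal states our proof yields the theorem of~\cite{CFGLMS24} with polynomial overhead (Remark~\ref{rem:classical}).

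Quantum state testing is usually studied in trace distance or fidelity, with access to whole copies; see the survey~\cite{MW16}. In that setting Bao, Helsen and Nguyen~\cite{BHN26} gave a fully tolerant test for product states, and Wang~\cite{Wan26} used permutation-invariant properties to prove time lower bounds. De Palma, Klein and Pastorello~\cite{DKP24} studied learning in a local variant of the Wasserstein distance. We are not aware of earlier work on testing versus tolerant testing in the model considered here.

Decoupling by conditioning on a few coordinates is a standard technique~\cite{RT12}. Its quantum form appears in the de Finetti theorems of K\"onig and Renner~\cite{KR05}, Brand\~ao and Harrow~\cite{BH13}, and Berta, Borderi, Fawzi and Scholz~\cite{BBFS22}. Lemmas~\ref{lem:decouple} and~\ref{lem:pin} follow these works. Lemma~\ref{lem:good} extends the technique to arrays, in the spirit of the Aldous--Hoover representation~\cite{Ald81}. Our unbiased estimates are classical shadows~\cite{HKP20}. A square-root disturbance is familiar from the gentle measurement lemma~\cite{Win99}, and the contraction in Lemma~\ref{lem:change} comes from~\cite{DR09,Win16}. The code in Lemma~\ref{lem:code} is an analytic form of a quantum list code~\cite{LS08}.

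\subsection{Organization of the paper}

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:arrays} treats arrays and their labels, and Section~\ref{sec:joint} constructs joint detailings. We prove Theorem~\ref{thm:upper} in Section~\ref{sec:upper} and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}, which ends with the proof of Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{States and distances}

We write $[n]=\{1,\dots,n\}$ and $\dtr(\rho,\tau)=\frac12\|\rho-\tau\|_1$. Distributions are identified with diagonal states, so $\dtr$ also denotes variation distance. For a tuple $J$ of distinct sites, $\rho_J$ is the reduced state on $J$. Entropy $H$ and mutual information $I$ are in nats.

We set $\varphi(x)=1$ for $x>1$. Then $\varphi$ is concave and non-decreasing, and $\varphi(x+y)\le\varphi(x)+\varphi(y)\le\varphi(x)+2\sqrt y$.

\begin{definition}[Quantum Earth Mover distance~\cite{DMTL21}]
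For a traceless Hermitian operator $X$ on $(\C^d)^{\otimes n}$, let
\[
\|X\|_{W_1}=\frac12\min\Big\{\sum_{j=1}^n\|X_j\|_1:\ X=\sum_{j=1}^nX_j,\ X_j=X_j^\dagger,\ \Tr_jX_j=0\Big\}.
\]
For states $\rho$ and $\tau$, let $\dem(\rho,\tau)=\frac1n\|\rho-\tau\|_{W_1}$.
\end{definition}

\begin{lemma}[Propositions 2, 3, 5, 6, 8, 9 and Corollary 1 in~\cite{DMTL21}]\label{lem:W1}
The metric $\dem$ is invariant under permuting the sites, and on diagonal states it is the Earth Mover distance for the normalized Hamming metric. Moreover:
\begin{enumerate}
\item $\dem(\rho,\tau)\le\dtr(\rho,\tau)\le1$.
\item For product states, $\dem(\rho,\tau)=\frac1n\sum_j\dtr(\rho_j,\tau_j)$.
\item If $\rho$ and $\tau$ agree after discarding $t$ sites, then $\dem(\rho,\tau)\le2t/n$.
\item Let $O$ be Hermitian. Suppose that for every $j$ there is $O_j$, acting trivially on site $j$, with $O_j\le O\le O_j+c\,\Id$. Then $\Tr O(\rho-\tau)\le cn\cdot\dem(\rho,\tau)$.
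\end{enumerate}
\end{lemma}

\begin{observation}\label{obs:telescope}
For a state $\omega$ and channels $\Phi_1,\dots,\Phi_k$, we have $\dtr(\omega,\Phi_1\cdots\Phi_k\omega)\le\sum_j\dtr(\omega,\Phi_j\omega)$. If the channels act on distinct single sites, then the same sum bounds $\|\omega-\Phi_1\cdots\Phi_k\omega\|_{W_1}$.
\end{observation}

\begin{proof}
The difference is $\sum_j\Phi_1\cdots\Phi_{j-1}(\omega-\Phi_j\omega)$, and channels contract the trace norm. In the second case, the $j$-th term vanishes when the site of $\Phi_j$ is traced out.
\end{proof}

\subsection{The testing model}

A \emph{property} $\calP$ specifies, for a fixed $d$ and each $n$, a non-empty compact set of states on $(\C^d)^{\otimes n}$. It is \emph{index-invariant} if these sets are closed under permuting the sites. We write $\dem(\rho,\calP)$ for the distance from $\rho$ to the nearest member.

An algorithm knows $n$ and has a supply of independent copies of $\rho$. A \emph{query} is a classical pair $(r,j)$, not used before, and gives the algorithm qudit $j$ of copy $r$. Between queries the algorithm may apply any quantum operation to everything it holds.

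An \emph{$(\eps_1,\eps_2)$-tolerant test} accepts with probability at least $2/3$ if $\dem(\rho,\calP)\le\eps_1$, and rejects with probability at least $2/3$ if $\dem(\rho,\calP)>\eps_2$. An \emph{$\eps$-test} is a $(0,\eps)$-tolerant test.

\subsection{Canonical testers}

For $m\le n$ let $\rho^{[m]}=\E_J\big[(\rho_J)^{\otimes m}\big]$, where $J$ is a uniformly random $m$-tuple of distinct sites. We view it as a state of $m\times m$ qudits, with one row for each copy. The next lemma is proved like its classical version in~\cite{CFGMS23}.

\begin{lemma}\label{lem:canonical}
Let $\calP$ be index-invariant and have an $\eps$-test with $Q$ queries, and let $\delta\in(0,1/2)$. There is $m=O(Q\log(1/\delta))$ such that, if $n\ge m$, the following holds for some operator $0\le A\le\Id$. The quantity $\acc(\rho)=\Tr A\rho^{[m]}$ is at least $1-\delta$ when $\rho\in\calP$, and at most $\delta$ when $\dem(\rho,\calP)>\eps$.
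\end{lemma}

\begin{proof}
Reduce the error to $\delta$ by repetition, obtaining a test with $m$ queries. Run it after applying one uniformly random permutation to the sites of all copies, which preserves its guarantees. Reveal the permutation only as needed, so that the $k$-th distinct site named by the test is $J_k$. Assign the $k$-th distinct copy that it names to row $k$. The whole run is then a two-outcome measurement of $\rho^{[m]}$.
\end{proof}

\subsection{A single-qudit measurement}

Let $B_1,\dots,B_{d^2}$ be Hermitian $d\times d$ matrices that are orthonormal for the trace inner product. For $y=(k,\pm)$ define
\[
M_y=\frac{\Id\pm B_k}{2d^2},\qquad \hat y=\pm d^2B_k.
\]
The operators $M_y$ form a measurement with $2d^2$ outcomes. In Sections~\ref{sec:arrays}--\ref{sec:upper}, to \emph{measure} a qudit means to apply this measurement. We write $\calM(\omega)$ for the distribution obtained by measuring every qudit of $\omega$ and keeping its classical registers. We have $\|\hat y\|_1\le d^3$, and for every matrix $X$,
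\begin{equation}\label{eq:dual}
\sum_y\Tr(M_yX)\,\hat y=X=\sum_y\Tr(\hat yX)\,M_y.
\end{equation}
If $X$ is a Hermitian operator on a qudit and another system, then $X=\sum_y\hat y\otimes\Tr_1[(M_y\otimes\Id)X]$. Hence
\begin{equation}\label{eq:distortion}
\|X\|_1\le d^3\sum_y\big\|\Tr_1[(M_y\otimes\Id)X]\big\|_1.
\end{equation}

\begin{lemma}\label{lem:decouple}
Consider a joint state of a classical register $V$, a qudit and a system $\sE$. Let $w(V)$ be the state of the qudit conditioned on $V$, and let $Y$ be the outcome of measuring the qudit. Replacing the qudit by a fresh one in the state $w(V)$ changes the joint state by at most $d^3\sqrt{I(Y:\sE\mid V)}$ in trace distance.
\end{lemma}

\begin{proof}
For each value of $V$, apply~\eqref{eq:distortion} to the conditional state minus the product of its marginals, and then apply the quantum Pinsker inequality. Average over $V$ using Jensen's inequality.
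\end{proof}

We will combine this with the chain rule and the bound $I(Y:\sE\mid V)\le\ln\dim\sE$, which holds for all classical $Y$ and $V$.

\section{Arrays, types and goodness}\label{sec:arrays}

\subsection{Arrays and refinements}

\begin{definition}[Array]
An \emph{array} $\Omega$ of order $N$ is a joint state of $N\times N$ qudits and of classical labels: a global label $Z$, a label $\ell_r$ for every row, and a label $\lambda_c$ for every column. We require invariance under permuting the rows with their labels, and under permuting the columns with their labels. The array has \emph{label length} $L$ if each label ranges over a fixed set of size at most $e^L$. We write $\Omega^{(m)}$ for its restriction to $m$ rows and $m$ columns, with their labels and $Z$.
\end{definition}

We write $Y_{r,c}$ for the outcome of measuring entry $(r,c)$, and $Y_{S,T}$ for the outcomes on $S\times T$. Objects conditioned on a value of probability zero are defined arbitrarily.

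\begin{definition}[Types and goodness]
The \emph{type} $w(Z,\ell_r,\lambda_c)$ of entry $(r,c)$ is its state conditioned on these three labels. The function $w$ is the same for all entries. The array is \emph{$(\delta,m)$-good} if $\Omega^{(m)}$ is within trace distance $\delta$ of the state that has the same distribution of labels and, given the labels, has its qudits in the product state $\bigotimes_{r,c}w(Z,\ell_r,\lambda_c)$.
\end{definition}

\begin{definition}[Refinement]
Let $0\le a,b\le u$, and call the first $u$ rows and the first $u$ columns \emph{outer}. The \emph{$(u,a,b)$-refinement} of $\Omega$ is the array on the remaining rows and columns, with labels
\[
Z^+=\big(Z,\ell_1,\dots,\ell_u,\lambda_1,\dots,\lambda_u,Y_{[a],[u]}\big),\qquad
\ell_r^+=\big(\ell_r,Y_{r,[b]}\big),\qquad
\lambda_c^+=\big(\lambda_c,Y_{[a],c}\big).
\]
\end{definition}

\begin{lemma}\label{lem:good}
Let $u\ge m$, and let $\Omega_0,\Omega_1$ be arrays (possibly equal) of order at least $u+m$ and label length $L$. There are $a,b$ such that both $(u,a,b)$-refinements are $(m^2d^3\sqrt\iota,m)$-good, where $\iota=8m(L+\ln d)/u$.
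\end{lemma}

\begin{proof}
We may assume that the order is $u+m$. Let $\sE$ consist of all qudits that lie in the last $m-1$ rows or in the last $m-1$ columns, together with the labels of these rows and columns. Then $\ln\dim\sE\le2m((u+m)\ln d+L)\le4mu(L+\ln d)$.

Let $V_0$ consist of $Z$ and the labels of the first $u+1$ rows and columns. Measure the entries of $[u+1]\times[u+1]$ row by row. For either array, the chain rule gives
\[
\sum_{a,b=0}^{u}I\big(Y_{a+1,b+1}:\sE\ \big|\ V_0,\,Y_{[a],[u+1]},\,Y_{a+1,[b]}\big)\le4mu(L+\ln d).
\]
Adding the two inequalities, we find $(a,b)$ whose term is at most $\iota$ in both arrays. Now exchange rows $a+1$ and $u+1$, and columns $b+1$ and $u+1$. For $r=c=u+1$ the bound becomes
\[
I\big(Y_{r,c}:\sE\mid Z^+,\ell_r^+,\lambda_c^+\big)\le\iota.
\]
All other qudits of the refinement belong to $\sE$, and all its other labels are obtained by reading or measuring further parts of $\sE$. By data processing and Lemma~\ref{lem:decouple}, replacing entry $(r,c)$ by a fresh qudit in its type changes the refinement by at most $d^3\sqrt\iota$. By symmetry this holds for each of the $m^2$ entries. Each replacement is a channel, so Observation~\ref{obs:telescope} completes the proof.
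\end{proof}

\subsection{Predicting an array from its measurements}

Applying~\eqref{eq:distortion} to all entries of an $m\times m$ array would lose a factor exponential in $m^2$. With a larger array at hand, the loss is polynomial.

\begin{lemma}\label{lem:predict}
Let $\gamma\in(0,1)$ and $u=\lceil8m(L+\ln d)/\gamma^2\rceil$. Let $\Omega_0,\Omega_1$ be arrays of order $u+m$, with the same label sets and label length $L$. If $\dtr(\calM(\Omega_0),\calM(\Omega_1))\le\gamma$, then $\dtr(\Omega_0^{(m)},\Omega_1^{(m)})\le6m^2d^3\gamma$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:good} gives refinements, with the same $a,b$, that are both $(m^2d^3\gamma,m)$-good. Let $w_i$ be their type functions, and let $p_i$ be the distribution of the three labels of an entry. The refined labels are functions of the measured array, so~\eqref{eq:distortion} gives
\[
\tfrac12\sum_v\|p_0(v)w_0(v)-p_1(v)w_1(v)\|_1\le d^3\gamma.
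\]
Since $\dtr(p_0,p_1)\le\gamma$, it follows that $\E_{v\sim p_1}\dtr(w_0(v),w_1(v))\le(d^3+1)\gamma$.

Compare the two product approximations by first changing the distribution of the labels and then changing the $m^2$ types. Their distance is at most $\gamma+m^2(d^3+1)\gamma$. Adding the two goodness errors shows that the refinements are within $6m^2d^3\gamma$. Finally, discard the added parts of the labels.
\end{proof}

\subsection{Generating labels locally}

The labels of an array may come from information that is unavailable to an algorithm. The next lemma, which is purely classical, imitates them using measurement outcomes.

\begin{lemma}\label{lem:local}
Let $M,L\ge1$, $\gamma\in(0,1)$ and $k=\lceil2ML/\gamma^2\rceil$. Let $\Omega$ be an array of order $N=2k^2M$ and label length $L$. There are $t\le N-M$ and randomized maps $f_0,f_1,f_2$ with the following property. Put $S=[t]$ and $B=\{t+1,\dots,t+M\}$. Draw $G=f_0(Y_{S,S})$, which includes a global label $Z'$. Then, using independent randomness for each $r\in B$ and each $c\in B$, draw
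\[
\ell'_r=f_1(G,Y_{r,S}),\qquad \lambda'_c=f_2(G,Y_{S,c}).
\]
The distribution of $(Z',\ell'_B,\lambda'_B,Y_{B,B})$ is within $\gamma$ of $\calM(\Omega^{(M)})$.
\end{lemma}

\begin{proof}
For $u,v\ge0$ take $t=u+v$. Let $G$ consist of $Y_{S,S}$, $Z$, and the labels of the first $u$ rows and the first $u$ columns. For $r,c\notin S$ define
\[
h(u,v)=H(G\mid Y_{S,S}),\qquad g(u,v)=H(\ell_r\mid G,Y_{r,S})+H(\lambda_c\mid G,Y_{S,c}).
\]
Then $0\le h(u,v)\le(2u+1)L$ and $0\le g(u,v)\le2L$. Let $f_0,f_1,f_2$ sample from the three conditional distributions that appear here.

Put $Y^*=Y_{S\cup B,S\cup B}$. The relative entropy of the true distribution of $(G,\ell_B,\lambda_B,Y^*)$ with respect to the imitated one is
\[
\Delta(u,v)=h(u,v)+Mg(u,v)-H(G,\ell_B,\lambda_B\mid Y^*).
\]
We have $H(G\mid Y^*)=h(u,v+M)$. Next, condition one of the $2M$ labels in $\ell_B,\lambda_B$ on $G$, $Y^*$ and the other $2M-1$ labels. Apart from its own row or column, this conditioning involves at most $u+M$ labeled rows, at most $u+M$ labeled columns, and $v$ unlabeled rows and columns. By invariance, and since conditioning reduces entropy, the remaining entropy is at least the corresponding summand of $g(u+M,v)$. The chain rule now gives
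\[
\Delta(u,v)\le\big(h(u,v)-h(u,v+M)\big)+M\big(g(u,v)-g(u+M,v)\big).
\]
Average over $u\in\{0,M,\dots,(k-1)M\}$ and $v\in\{0,M,\dots,(k^2-1)M\}$. All the rows and columns involved fit in an array of order $N$. The first difference telescopes in $v$ and the second in $u$. The average is therefore at most $2kML/k^2+2ML/k\le2\gamma^2$. Choose a pair that is no worse than the average and apply Pinsker's inequality.
\end{proof}

\section{A joint detailing of two states}\label{sec:joint}

A \emph{profile} is a sequence $x=(x_1,\dots,x_n)$ of single-qudit states. A \emph{probe} is a sequence $h=(h_1,\dots,h_n)$ of $d\times d$ matrices with $0\le h_j\le\Id$. For a sequence $z$ of Hermitian matrices and a finite set $\calH$ of probes, write
\[
\langle h,z\rangle=\frac1n\sum_{j=1}^n\Tr h_jz_j,\qquad
p_\calH(z)=\max_{h\in\calH}\langle h,z\rangle,\qquad
\|z\|_\calH=\max_{h\in\calH}|\langle h,z\rangle|.
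\]
In this section we prove the following substitute for an optimal coupling.

\begin{lemma}[Joint detailing]\label{lem:joint}
Let $N,K\ge2$ and $\gamma\in(0,1)$, and let $n\ge\poly(N,\ln K,d,1/\gamma)$. For any states $\rho,\tau$ on $(\C^d)^{\otimes n}$ there is a finitely supported random pair of profiles $(x,x')$ such that:
\begin{enumerate}
\item The states $\tilde\rho=\E\bigotimes_jx_j$ and $\tilde\tau=\E\bigotimes_jx'_j$ satisfy $\dtr(\tilde\rho^{[N]},\rho^{[N]})\le\gamma$ and $\dtr(\tilde\tau^{[N]},\tau^{[N]})\le\gamma$.
\item For every set $\calH$ of at most $K$ probes, $\E p_\calH(x-x')\le\dem(\rho,\tau)+\gamma$.
\end{enumerate}
\end{lemma}

\subsection{Detailing by measured sites}

Let $T=\lceil\sqrt n\rceil$. We may assume that $2T+N\le n$. For $T\le t<2T$, measure $\rho$ on a uniformly random $t$-tuple $U$ of distinct sites, and let $a=(U,y_U)$ record the sites and the outcomes. For $j\notin U$ let $x_j(a)$ be the state of site $j$ conditioned on $a$. For $j\in U$ let $x_j(a)=\Id/d$. This defines a random profile $x(a)$.

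\begin{lemma}\label{lem:pin}
For some $t$ in this range, $\tilde\rho=\E\bigotimes_jx_j(a)$ satisfies
\[
\dtr(\tilde\rho^{[N]},\rho^{[N]})\le N^2d^3\sqrt{N\ln d/T}+2TN^2/n.
\]
\end{lemma}

\begin{proof}
Order the sites at random as $i_1,\dots,i_n$, and let $\sE$ be the last $N-1$ of them. For every ordering,
\[
\sum_{t=T}^{2T-1}I(y_{i_{t+1}}:\sE\mid y_{i_1},\dots,y_{i_t})\le N\ln d.
\]
Fix $t$ whose term has expectation at most $N\ln d/T$. Let $J$ be a random $N$-tuple of distinct sites outside $U$, and let $\rho_{J|a}$ be its state conditioned on $a$. Apply Lemma~\ref{lem:decouple} to each position of $J$. By Observation~\ref{obs:telescope},
\[
\E\dtr\Big(\rho_{J|a},\bigotimes_{j\in J}x_j(a)\Big)\le Nd^3\sqrt{N\ln d/T}.
\]
For fixed $J$, the states $\rho_{J|a}$ average to $\rho_J$, and an unconstrained $U$ meets $J$ with probability at most $2TN/n$. Hence $\E_J\dtr(\rho_J,\tilde\rho_J)\le Nd^3\sqrt{N\ln d/T}+2TN/n$. Taking $N$ copies multiplies this by at most $N$.
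\end{proof}

Now measure the remaining sites too, obtaining $y=(y_1,\dots,y_n)$, and put $\hat y=(\hat y_1,\dots,\hat y_n)$.

\begin{lemma}\label{lem:shadow}
For every finite set $\calF$ of probes, $\E\|\hat y-x(a)\|_\calF\le\theta$, where
\[
\theta=2d^3\sqrt{2\ln(2|\calF|)/T}+4d^3T/n.
\]
\end{lemma}

\begin{proof}
Let $e_h(a)=\frac1t\sum_{j\in U}\Tr h_j\hat y_j$. Given $y$, this is the mean of $t$ samples without replacement from numbers in $[-d^3,d^3]$ whose mean is $\langle h,\hat y\rangle$. Hoeffding's bound on the moment generating function~\cite{Hoe63} gives
\[
\E\max_{h\in\calF}|e_h(a)-\langle h,\hat y\rangle|\le d^3\sqrt{2\ln(2|\calF|)/T}.
\]
By Jensen's inequality, the same bound holds with $\E[\hat y\mid a]$ in place of $\hat y$. By~\eqref{eq:dual}, $\E[\hat y_j\mid a]=x_j(a)$ for $j\notin U$. The sites in $U$ contribute at most $(d^3+1)t/n$, and the triangle inequality finishes the proof.
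\end{proof}

\subsection{Coupling the two detailings}

Fix $t$ as in Lemma~\ref{lem:pin}. Carry out the same construction for $\tau$, obtaining a record $b$, a profile $x'(b)$ and a full outcome $y'$. Each of $a$ and $b$ takes at most $W=(2d^2n)^{2T}$ values. We first find a coupling that works for one given set of probes.

\begin{lemma}\label{lem:onefamily}
For every finite set $\calF$ of probes and every $s>0$, there is a coupling of $a$ and $b$ with
\[
\E p_\calF\big(x(a)-x'(b)\big)\le\dem(\rho,\tau)+\frac{sd^6}{n}+\frac{2\ln(W|\calF|)}{s}+2\theta.
\]
\end{lemma}

\begin{proof}
By linear programming duality, the minimum over couplings equals $\E f(a)-\E g(b)$ for some functions with $f(a)-g(b)\le p_\calF(x(a)-x'(b))$ for all $a,b$. Define
\[
F_0(z)=\min_b\big(g(b)+p_\calF(z-x'(b))\big).
\]
Then $F_0(x(a))\ge f(a)$ and $F_0(x'(b))\le g(b)$, and $F_0$ is $1$-Lipschitz for $\|\cdot\|_\calF$. Its smoothed version
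\[
F(z)=-\frac1s\ln\sum_be^{-sg(b)}\Big(\sum_{h\in\calF}e^{s\langle h,z-x'(b)\rangle}\Big)^{-1}
\]
satisfies $|F-F_0|\le\ln(W|\calF|)/s$. By Lemma~\ref{lem:shadow}, it suffices to prove
\begin{equation}\label{eq:smooth}
\E F(\hat y)-\E F(\hat y')\le\dem(\rho,\tau)+sd^6/n.
\end{equation}

The left side is $\frac1n\Tr O(\rho-\tau)$, where
\[
O=n\sum_yF(\hat y)\,M_{y_1}\otimes\dots\otimes M_{y_n}.
\]
Fix a site $j$ and the outcomes $y_{-j}$ at the other sites. Let $z$ be $\hat y$ with its $j$-th coordinate set to zero, and consider the segment from $z$ to $\hat y$, parametrized by $[0,1]$. Along it, each $\langle h,\cdot\rangle$ has slope at most $d^3/n$ in absolute value. The second derivative of each inner soft maximum is $s$ times a variance of such slopes. The second derivative of $F$ is an average of these, minus $s$ times another such variance. It therefore lies in $[-sd^6/n^2,sd^6/n^2]$.

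The differential of $F$ at $z$ is $\langle\bar h,\cdot\rangle$, where $\bar h$ is a convex combination of probes that depends only on $y_{-j}$. Taylor's theorem gives
\[
\big|nF(\hat y)-nF(z)-\Tr\bar h_j\hat y_j\big|\le\frac{sd^6}{2n}.
\]
By~\eqref{eq:dual}, $\sum_{y_j}\Tr(\bar h_j\hat y_j)M_{y_j}=\bar h_j$, which lies between $0$ and $\Id$. So for $c(y_{-j})=nF(z)-sd^6/(2n)$,
\[
c(y_{-j})\,\Id\ \le\ n\sum_{y_j}F(\hat y)M_{y_j}\ \le\ \Big(c(y_{-j})+1+\frac{sd^6}{n}\Big)\Id.
\]
Tensor with $\bigotimes_{i\ne j}M_{y_i}$ and sum over $y_{-j}$. We obtain $O_j\le O\le O_j+(1+sd^6/n)\Id$, with $O_j$ acting trivially on site $j$. Items 4 and 1 of Lemma~\ref{lem:W1} now give~\eqref{eq:smooth}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:joint}]
By Lemma~\ref{lem:pin}, the first item holds for every coupling of $a$ and $b$, once $n$ exceeds a suitable polynomial.

For the second item, consider the game in which one player chooses a coupling, the other chooses a set $\calH$ of at most $K$ probes, and the first pays $\E p_\calH(x(a)-x'(b))$. The strategy sets are compact, and the payment is continuous and is linear in the coupling. By the minimax theorem, it suffices to answer every distribution $\pi$ over sets $\calH$ with a coupling that pays at most $\dem(\rho,\tau)+\gamma$ on average.

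The numbers $p_\calH(x(a)-x'(b))$ lie in $[-1,1]$. By Hoeffding's inequality and a union bound, there are $O(\gamma^{-2}\ln W)$ sets whose average payment is within $\gamma/2$ of that of $\pi$, simultaneously for all pairs $(a,b)$. Let $\calF$ be their union. For all $(a,b)$,
\[
\E_{\calH\sim\pi}p_\calH(x(a)-x'(b))\le p_\calF(x(a)-x'(b))+\gamma/2.
\]
We have $\ln W=O(\sqrt n\ln(nd))$ and $\ln|\calF|=O(\ln(Knd/\gamma))$. Apply Lemma~\ref{lem:onefamily} with $s=n^{3/4}$. Its error terms add up to $O(d^6n^{-1/4}\ln(Knd/\gamma))$, which is at most $\gamma/2$ under the assumption on $n$.
\end{proof}

\section{The tolerant tester}\label{sec:upper}

Theorem~\ref{thm:upper} follows from the next lemma. It says that inputs which look like close inputs under single-qudit measurements cannot be very far.

\begin{lemma}[Transfer]\label{lem:transfer}
For all $Q,d,\eta$ there are $N$, $n_0$ and $\gamma>0$, with $N$, $n_0$ and $1/\gamma$ at most $\poly(Q,d,1/\eta)$, for which the following holds. Let $n\ge n_0$, and let $\calP$ be index-invariant and have an $\eps$-test with $Q$ queries. Let $\pi_0,\pi_1$ be finitely supported distributions over states. Suppose that $\dem(\rho,\calP)\le\eps_1$ on the support of $\pi_0$, and that
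\[
\dtr\Big(\E_{\rho\sim\pi_0}\calM(\rho^{[N]}),\ \E_{\rho\sim\pi_1}\calM(\rho^{[N]})\Big)\le\gamma/3.
\]
Then $\E_{\rho\sim\pi_1}\dem(\rho,\calP)\le\varphi(\eps_1)+\eps+\eta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mathcal C_0$ and $\mathcal C_1$ be the convex hulls of the distributions $\calM(\rho^{[N]})$ over the states that must be accepted and rejected, respectively. We may assume that both are non-empty. By Lemma~\ref{lem:transfer}, their distance is at least $\gamma/3$. By the minimax theorem there is a function $\chi$, from $N\times N$ matrices of outcomes to $[0,1]$, such that $\E_{\mu_0}\chi-\E_{\mu_1}\chi\ge\gamma/3$ for all $\mu_0\in\mathcal C_0$ and $\mu_1\in\mathcal C_1$.

The test draws $O(1/\gamma^2)$ independent samples of $\calM(\rho^{[N]})$, at $N^2$ queries each. It accepts if the average of $\chi$ is at least $\inf_{\mu_0\in\mathcal C_0}\E_{\mu_0}\chi-\gamma/6$. Correctness follows from Hoeffding's inequality.
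\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:upper}, $\poly(Q,d,1/\eta)$ queries suffice to output a number $v$ such that, with probability at least $2/3$,
\[
v-\eta\le\dem(\rho,\calP)\le\varphi(v)+\eps+\eta.
\]
\end{corollary}

\begin{proof}
Run amplified tolerant tests for $\eps_1=0,\eta,2\eta,\dots$ and for $\eps_1=1$. Output the smallest value that is accepted.
\end{proof}

\subsection{Changing types}

\begin{lemma}\label{lem:kraus}
Let $w$ be a state of one qudit and let $x\in[0,1]$. Suppose that a channel $\Phi$ has a Kraus operator $K$ with
\[
\alpha:=\Tr(\Id-K^\dagger K)w\le x,\qquad \beta:=\Tr(\Id-K)w(\Id-K)^\dagger\le x.
\]
Then $\dtr(\omega,\Phi\omega)\le\varphi(x)$ for every state $\omega$ of a larger system whose marginal on this qudit is $w$.
\end{lemma}

\begin{proof}
By purifying, we may assume that $\omega=\psi\psi^\dagger$. Let $v=K\psi$. Then $\|v\|^2=1-\alpha$ and $\|\psi-v\|^2=\beta$, so $2\operatorname{Re}\langle\psi,v\rangle=2-\alpha-\beta$.

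The operator $\omega-\Phi\omega$ is traceless and has at most one positive eigenvalue, so its largest eigenvalue equals $\dtr(\omega,\Phi\omega)$. Since $\Phi\omega\ge vv^\dagger$, this is at most
\[
\lambda_{\max}(\psi\psi^\dagger-vv^\dagger)
=\frac{\alpha+\sqrt{(2-\alpha)^2-4|\langle\psi,v\rangle|^2}}2
\le\frac{\alpha+\sqrt{\beta(4-2\alpha-\beta)}}2.
\]
The last expression is non-decreasing in both variables on $[0,1]^2$, and equals $\varphi(x)$ at $\alpha=\beta=x$.
\end{proof}

\begin{lemma}\label{lem:change}
For any single-qudit states $w,w'$ there is a channel $\Phi$ with $\Phi(w)=w'$ and the following property. If a state $\omega$ of a larger system has marginal $w_1$ on this qudit, then
\[
\dtr(\omega,\Phi\omega)\le\varphi\big(\dtr(w,w')\big)+3\sqrt{\dtr(w,w_1)}.
\]
\end{lemma}

\begin{proof}
Let $x=\dtr(w,w')$ and $S=w+(w'-w)_+$. Then $S\ge w$, $S\ge w'$ and $\Tr S=1+x$. Put $K=(w')^{1/2}S^{-1/2}$, with the inverse taken on the support. We have $K^\dagger K\le\Id$ and $KwK^\dagger\le KSK^\dagger=w'$. In the notation of Lemma~\ref{lem:kraus}, we can therefore write $w'-KwK^\dagger=\alpha\xi$ for a state $\xi$. The channel
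\[
\Phi(X)=KXK^\dagger+\Tr\big((\Id-K^\dagger K)X\big)\,\xi
\]
maps $w$ to $w'$. Using $w\le S$ and $S^{1/2}\ge(w')^{1/2}$, we get
\begin{align*}
\alpha&\le\Tr(\Id-K^\dagger K)S=x,\\
\beta&\le\big\|S^{1/2}-(w')^{1/2}\big\|_2^2=2+x-2\Tr S^{1/2}(w')^{1/2}\le x.
\end{align*}
Lemma~\ref{lem:kraus} thus settles the case $w_1=w$.

In general, Uhlmann's theorem and the Fuchs--van de Graaf inequalities give a state with marginal $w$ within trace distance $\sqrt{2\dtr(w,w_1)}$ of $\omega$. The triangle inequality adds twice this amount.
\end{proof}

\subsection{Proof of the transfer lemma}

\paragraph{Parameters.}
Let $\delta=(\eta/21)^2$, and take $m$ and $A$ from Lemma~\ref{lem:canonical}. Set
\[
u=\big\lceil16m^5d^{12}\ln d/\delta^2\big\rceil,\quad
L=u^2\ln(2d^4),\quad
\gamma=\frac{\delta}{6m^2d^3},\quad
M=m+\big\lceil8m(L+\ln d)/\gamma^2\big\rceil.
\]
Let $N$ be the order in Lemma~\ref{lem:local} for $M$, $L$ and $\gamma/3$. Choose $n_0\ge6N^2/\gamma$ so that Lemma~\ref{lem:joint} applies with $N$, $K=e^L$ and error $\gamma/6$. Then $N$, $n_0$ and $1/\gamma$ are $\poly(Q,d,1/\eta)$.

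\paragraph{Labeling the close inputs.}
Draw $\rho\sim\pi_0$, and let $\tau$ be a nearest member of $\calP$. For each of $u+N$ rows, independently draw a pair $(x^r,x'^r)$ from the joint detailing of $\rho$ and $\tau$. For each of $u+N$ columns, independently draw a uniform site $j_c\in[n]$. Prepare the entries independently, with entry $(r,c)$ in the state $x^r_{j_c}\otimes x'^r_{j_c}$. This defines an array without labels, in local dimension $d^2$.

By Lemma~\ref{lem:good} in dimension $d^2$, some $(u,a,b)$-refinement $\Omega$ of this array is $(\delta,m)$-good. It has order $N$ and label length $L$. For a triple of labels $V=(Z,\ell,\lambda)$, let $w(V)$ and $w'(V)$ be the two marginals of its type. Let $\Omega_0$ and $\Omega'_0$ be the arrays that keep the labels and only the first, respectively the second, qudit of every entry. They are $(\delta,m)$-good, with type functions $w$ and $w'$.

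The $N$ remaining columns use distinct sites except with probability $N^2/n\le\gamma/6$. By Lemma~\ref{lem:joint}, once the labels are discarded,
\begin{equation}\label{eq:unlabeled}
\Omega_0\text{ is within }\gamma/3\text{ of }\E\rho^{[N]},\qquad
\Omega'_0\text{ is within }\gamma/3\text{ of }\E\tau^{[N]}.
\end{equation}
Since $\acc(\tau)\ge1-\delta$ and $\Omega'_0$ is good,
\begin{equation}\label{eq:accept}
\E_{\Omega_0}\Tr\Big(A\bigotimes_{r,c\in[m]}w'(Z,\ell_r,\lambda_c)\Big)\ge1-3\delta.
\end{equation}
We also claim that
\begin{equation}\label{eq:cost}
\E_{\Omega_0}\dtr\big(w(V),w'(V)\big)\le\eps_1+\delta.
\end{equation}
Let $\Pi(V)$ be the projector onto the positive part of $w(V)-w'(V)$. For any entry $(r,c)$ of the refinement, the left side of~\eqref{eq:cost} equals
\[
\E\Tr\Big(\Pi(Z,\ell_r,\lambda_c)\big(x^r_{j_c}-x'^r_{j_c}\big)\Big).
\]
Condition on $\rho$, the profiles of the outer rows, the sites of the outer columns, and $Z$. Then $(x^r,x'^r,\ell_r)$ is independent of $(j_c,\lambda_c)$, the site $j_c$ is uniform, and $(x^r,x'^r)$ is still distributed as the joint detailing. For each value $\ell$ of a row label, define a probe by $h^\ell_j=\E[\Pi(Z,\ell,\lambda_c)\mid j_c=j]$. The conditional expectation is
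\[
\E\langle h^{\ell_r},x^r-x'^r\rangle\le\E\max_\ell\langle h^\ell,x^r-x'^r\rangle.
\]
There are at most $K$ such probes, so Lemma~\ref{lem:joint} bounds this by $\eps_1+\gamma/6$. This proves~\eqref{eq:cost}.

\paragraph{Moving the labels to $\pi_1$.}
Apply Lemma~\ref{lem:local} to $\Omega_0$ with error $\gamma/3$, obtaining $t$ and $f_0,f_1,f_2$. Now draw $\rho\sim\pi_1$ and a uniformly random $t$-tuple $C$ of distinct sites. Measure $t$ copies of $\rho$ completely, obtaining $Y_{[t],[n]}$. (This is part of the analysis only.) Draw $G=f_0(Y_{[t],C})$, and let $Z$ be its global label. For each $j\notin C$, independently draw $\lambda_j=f_2(G,Y_{[t],j})$. Let $\Theta=(\rho,C,G,(\lambda_j)_j)$.

Given $\Theta$, a \emph{labeled copy} is a fresh copy of $\rho$ whose sites in $C$ have been measured, together with the label $\ell=f_1(G,y_C)$ computed from the outcomes. Let $\Omega_1$ be the array formed by $M$ independent labeled copies and $M$ random distinct sites outside $C$, averaged over $\Theta$.

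The distribution $\calM(\Omega_1)$ is the output of the procedure of Lemma~\ref{lem:local} on a sample of $\E_{\pi_1}\calM(\rho^{[N]})$. The assumption of the lemma,~\eqref{eq:unlabeled} and Lemma~\ref{lem:local} each contribute an error of $\gamma/3$, so $\calM(\Omega_1)$ is within $\gamma$ of $\calM(\Omega_0^{(M)})$. By Lemma~\ref{lem:predict},
\begin{equation}\label{eq:close}
\dtr\big(\Omega_0^{(m)},\Omega_1^{(m)}\big)\le\delta.
\end{equation}
Let $w_1$ be the type function of $\Omega_1$. Restricting~\eqref{eq:close} to a single entry, and using~\eqref{eq:cost}, we get
\begin{equation}\label{eq:types}
\E_{\Omega_1}\dtr\big(w(V),w_1(V)\big)\le2\delta,\qquad
\E_{\Omega_1}\dtr\big(w(V),w'(V)\big)\le\eps_1+2\delta.
\end{equation}

Let $\Phi_V$ be the channel of Lemma~\ref{lem:change} for $w(V)$ and $w'(V)$. Define a state $\sigma_\Theta$ as follows. Take a labeled copy, apply $\Phi_{Z,\ell,\lambda_j}$ to every site $j\notin C$, put the sites of $C$ in the state $\ket0$, and discard $\ell$.

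\paragraph{The new state is close to $\calP$.}
A random $m$-tuple of sites meets $C$ with probability at most $N^2/n\le\delta$. Conditioned on avoiding $C$, the state $\E_\Theta\sigma_\Theta^{[m]}$ is obtained from $\Omega_1^{(m)}$ by applying the channels and discarding the labels. By~\eqref{eq:close} and the goodness of $\Omega_0$, the result is within $2\delta$ of $\E_{\Omega_0}\bigotimes_{r,c}w'(Z,\ell_r,\lambda_c)$. Hence~\eqref{eq:accept} gives $\E\acc(\sigma_\Theta)\ge1-6\delta$.

A state at distance more than $\eps$ from $\calP$ has $\acc\le1/2$. So $\sigma_\Theta$ is such a state with probability at most $12\delta$, and
\begin{equation}\label{eq:nearP}
\E\dem(\sigma_\Theta,\calP)\le\eps+12\delta.
\end{equation}

\paragraph{The new state is close to the input.}
Let $\omega_{\Theta,\ell}$ be the state of a labeled copy outside $C$, conditioned on $\Theta$ and $\ell$. Let $j$ be uniform outside $C$, and put $V=(Z,\ell,\lambda_j)$. Item 3 of Lemma~\ref{lem:W1}, convexity of the norm and Observation~\ref{obs:telescope} give
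\[
\E\dem(\rho,\sigma_\Theta)\le\frac{2t}{n}+\E\dtr\big(\omega_{\Theta,\ell},\Phi_V\,\omega_{\Theta,\ell}\big),
\]
where $\Phi_V$ acts on site $j$.

For a particular $\Theta$ and $j$, the state of site $j$ need not be close to $w(V)$. We therefore condition only on $V$, and regard $(\Theta,j)$ as part of the system. Let $\Xi_V$ be the resulting joint state of the classical register $(\Theta,j)$ and of $\omega_{\Theta,\ell}$, with site $j$ moved to the first position. Its first qudit has marginal $w_1(V)$. Since $\Xi_V$ is block diagonal in $(\Theta,j)$,
\[
\E\big[\dtr(\omega_{\Theta,\ell},\Phi_V\,\omega_{\Theta,\ell})\mid V\big]=\dtr(\Xi_V,\Phi_V\Xi_V).
\]
Lemma~\ref{lem:change}, Jensen's inequality and~\eqref{eq:types} now give
\[
\E\dem(\rho,\sigma_\Theta)\le\delta+\varphi(\eps_1+2\delta)+3\sqrt{2\delta}\le\varphi(\eps_1)+\delta+5\sqrt{2\delta}.
\]
Adding~\eqref{eq:nearP}, we obtain $\E\dem(\rho,\calP)\le\varphi(\eps_1)+\eps+21\sqrt\delta$. This proves Lemma~\ref{lem:transfer}.\qed

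\begin{remark}\label{rem:classical}
In the classical model, the inputs and the members of $\calP$ are diagonal, and so are all the profiles and types above. Take $\Phi_V$ from a maximal coupling of $w(V)$ and $w'(V)$, as in~\cite{CFGLMS24}. Then $\sigma_\Theta$ is diagonal, and the bound of Lemma~\ref{lem:change} improves on diagonal states to $\dtr(w,w')+\dtr(w,w_1)$. The same proof gives Theorem~\ref{thm:upper} for distributions, with $\eps_1$ in place of $\varphi(\eps_1)$.
\end{remark}

\section{The lower bounds}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. Index-invariance of $\calZ_D$ is clear, and we begin with its test.

\begin{lemma}\label{lem:Ztest}
$\calZ_D$ has an $\eps$-test with $O(1/\eps^2)$ queries.
\end{lemma}

\begin{proof}
Let $p_j$ be the probability that $\sA_j$ reads $1$ in the standard basis, and let $p$ be the average of the $p_j$. The channel that resets $\sA_j$ has the Kraus operator $\proj0\otimes\Id$, for which $\alpha=\beta=p_j$ in Lemma~\ref{lem:kraus}. Observation~\ref{obs:telescope} and concavity give $\dem(\rho,\calZ_D)\le\varphi(p)\le2\sqrt p$. It therefore suffices to read a random $\sA_j$ in each of $O(1/\eps^2)$ copies, and reject on seeing a $1$.
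\end{proof}

\subsection{Hiding and certifying distance}

The first tool is a standard birthday argument.

\begin{lemma}\label{lem:hide}
Let $\mathcal S$ be a finite family of states whose average $\rho_0$ satisfies $\dem(\rho_0,\calP)\le\eps_1$. Suppose that $\dem(\frac1k\sum_i\Psi_i,\calP)>\eps_2$ for all $\Psi_1,\dots,\Psi_k\in\mathcal S$. Then every $(\eps_1,\eps_2)$-tolerant test for $\calP$ uses at least $\sqrt{2k/3}$ copies.
\end{lemma}

\begin{proof}
Choose the $\Psi_i$ independently and uniformly, and let $\rho$ be their average. Each copy of $\rho$ uses a uniform index $i\in[k]$. Conditioned on $q$ copies using distinct indices, their expected state is $\rho_0^{\otimes q}$. Hence $\dtr(\E\rho^{\otimes q},\rho_0^{\otimes q})\le q^2/(2k)$. A tolerant test needs this to be at least $1/3$.
\end{proof}

From now on $\beta\in(0,1/2]$ is a small constant, $\kappa=1/(1-\beta)$, and $k=\lfloor e^{\beta^2n}\rfloor$. Note that $\beta\le\ln\kappa\le\beta/(1-\beta)$.

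\begin{definition}[Stable operator]
An operator $G$ is \emph{stable} if for every site $j$ there is a positive definite $G_j$, acting trivially on site $j$, with $G_j\le G\le\kappa G_j$.
\end{definition}

\begin{lemma}\label{lem:stable}
If $G$ is stable, then for all states $\rho$ and $\tau$,
\[
\dem(\rho,\tau)\ge\frac{1-\beta}{\beta n}\Big(\Tr(\rho\ln G)-\ln\Tr(\tau G)\Big).
\]
\end{lemma}

\begin{proof}
The logarithm is operator monotone, so $\ln G_j\le\ln G\le\ln G_j+(\ln\kappa)\Id$. Apply item 4 of Lemma~\ref{lem:W1} to $\ln G$, and use Jensen's inequality $\Tr(\tau\ln G)\le\ln\Tr(\tau G)$.
\end{proof}

Both of our stable operators are built from the following single-site operator.

\begin{lemma}\label{lem:gadget}
Let $\psi$ be a pure state of a qubit $\sA$ and a system $\sR$, with marginal $\psi_\sR$ on $\sR$. Let $\Delta$ be the largest eigenvalue of $\psi\psi^\dagger-\proj0\otimes\psi_\sR$. There are operators $X$ and $X_-$, with spectra in $[1/2,3/2]$, such that $X_-$ acts trivially on $\sA$ and
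\[
X_-\le X\le\kappa X_-,\qquad
\bra0_\sA X\ket0_\sA=\Id_\sR,\qquad
\langle\psi,(\ln X)\psi\rangle\ge\beta\Delta-\beta^2.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the projector onto a top eigenvector. Put $\Pi_0=\Id_\sA\otimes\bra0_\sA\Pi\ket0_\sA$, so that $0\le\Pi_0\le\Id$ and $\langle\psi,(\Pi-\Pi_0)\psi\rangle=\Delta$. Define $X_-=\Id-\beta\Pi_0$ and $X=X_-+\beta\Pi$. The first claim follows from $X_-\ge(1-\beta)\Id$, and the second is immediate. The third follows from $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$.
\end{proof}

\subsection{Qubits (Proof of item 1 of Theorem~\ref{thm:lower})}

Let $\psi=\sqrt{1-\eps_1}\ket0+\sqrt{\eps_1}\ket1$. Let $\mathcal S$ consist of the pure states $U\psi^{\otimes n}$, where $U$ is a tensor product of matrices $\operatorname{diag}(1,\pm1)$. Their average is $\operatorname{diag}(1-\eps_1,\eps_1)^{\otimes n}$, which has distance $\eps_1$ from $\ket{0^n}$.

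Take $X$ from Lemma~\ref{lem:gadget} with a one-dimensional $\sR$, so that $\Delta=\sqrt{\eps_1}$. Given $U_1,\dots,U_k$, let $\rho$ be the average of the corresponding states, and let
\[
G=\sum_{i=1}^kU_iX^{\otimes n}U_i^\dagger.
\]
Each summand is stable, and hence so is $G$. We have $\bra{0^n}G\ket{0^n}=k$. Since $G$ dominates each summand, operator monotonicity gives $\Tr(\rho\ln G)\ge n(\beta\sqrt{\eps_1}-\beta^2)$. By Lemma~\ref{lem:stable},
\[
\dem(\rho,\calZ_1)\ge(1-\beta)(\sqrt{\eps_1}-2\beta)\ge\sqrt{\eps_1}-3\beta.
\]
For $\beta=(\sqrt{\eps_1}-\eps_2)/4$ this exceeds $\eps_2$. Lemma~\ref{lem:hide} gives a lower bound of $\Omega\big(e^{(\sqrt{\eps_1}-\eps_2)^2n/32}\big)$ copies.\qed

\subsection{The exact threshold (Proof of item 2 of Theorem~\ref{thm:lower})}

We use the $D^2$ Weyl (generalized Pauli) operators on $\C^D$. They are unitary, pairwise orthogonal for the trace inner product, and include the identity. They satisfy $\sum_PPOP^\dagger=D\Tr(O)\,\Id$ for every matrix $O$. A \emph{Weyl string} $P$ is a tensor product of such operators on $\sB_1,\dots,\sB_n$. Its \emph{weight} $|P|$ is the number of non-identity factors.

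\begin{lemma}\label{lem:code}
Fix $0<c<1/2$ and $D\ge4^{1/(1-2c)}$. For all large $n$ there is an isometry $V:(\C^2)^{\otimes n}\to(\C^D)^{\otimes n}$ such that
\[
\sum_{|P|\le cn}PVV^\dagger P^\dagger\le\Lambda\,\Id,\qquad\text{where }\Lambda=16\ln(2D^n).
\]
\end{lemma}

\begin{proof}
We use the following bound~\cite[Theorem 4.1.1]{Tro15}. Let $A_i$ be complex $d_1\times d_2$ matrices with $\sum_iA_iA_i^\dagger\le\Id$ and $\sum_iA_i^\dagger A_i\le\Id$, and let $g_i$ be independent standard Gaussians. Then $\E\|\sum_ig_iA_i\|\le\sqrt{2\ln(d_1+d_2)}$.

The number $w$ of Weyl strings of weight at most $cn$ is at most $2^nD^{2cn}$, so $2^nw\le D^n$. Let $\tilde V$ be a $D^n\times2^n$ matrix of independent centered real Gaussians of variance $D^{-n}$. Let $\Gamma$ consist of the $w$ matrices $P\tilde V$ placed side by side. Then $\Gamma=\sum_{z,x}g_{z,x}A_{z,x}$, where $A_{z,x}=D^{-n/2}\sum_PP\ket z\bra{P,x}$. Unitarity and orthogonality of the strings give, respectively,
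\[
\sum_{z,x}A_{z,x}A_{z,x}^\dagger=\frac{2^nw}{D^n}\,\Id,\qquad \sum_{z,x}A_{z,x}^\dagger A_{z,x}=\Id.
\]
By Markov's inequality, $\|\Gamma\|^2\le8\ln(2D^n)$ with probability at least $1/2$.

Also $\E\|\tilde V^\dagger\tilde V-\Id\|_2^2\le2(4/D)^n$, which tends to zero. So for large $n$, some $\tilde V$ satisfies both the bound on $\Gamma$ and $\tilde V^\dagger\tilde V\ge\Id/2$. Take $V=\tilde V(\tilde V^\dagger\tilde V)^{-1/2}$. Then $VV^\dagger\le2\tilde V\tilde V^\dagger$, and the sum in the statement is at most $2\Gamma\Gamma^\dagger$.
\end{proof}

\paragraph{The hard states.}
Let $c=(\eps_2+1/2)/2$. The assumption on $D$ is exactly that of Lemma~\ref{lem:code}. Take $V$ from that lemma, and put $r=\lfloor cn\rfloor$. Choose $b$ with $\eps_2<b<\min\{\varphi(\eps_1),c\}$. Then choose $\beta$ so small that
\[
\beta\le\varphi(\eps_1)-b,\qquad \beta\le(c-b)/2,\qquad (1-\beta)(b-\beta)>\eps_2.
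\]
Let $\psi=\sqrt{1-\eps_1}\ket{00}+\sqrt{\eps_1}\ket{11}$, a state of $\sA$ and a reference qubit $\sR$. We regard $V$ as encoding $\sR_1,\dots,\sR_n$ into $\sB_1,\dots,\sB_n$. Let $\mathcal S$ consist of the pure states $UV\psi^{\otimes n}$, where $U$ ranges over all Weyl strings. Their average is
\[
\big(\operatorname{diag}(1-\eps_1,\eps_1)\otimes\Id/D\big)^{\otimes n},
\]
which is within $\eps_1$ of $\calZ_D$. Fix $U_1,\dots,U_k$, and let $\rho$ be the average of the corresponding states. By Lemma~\ref{lem:hide}, it suffices to prove that $\dem(\rho,\calZ_D)>\eps_2$ for large $n$.

\paragraph{The certificate.}
On the span of $\ket{00}$ and $\ket{11}$, the operator $\psi\psi^\dagger-\proj0\otimes\psi_\sR$ has trace $\eps_1$ and determinant $-\eps_1(1-\eps_1)$. It is negative semidefinite on the orthogonal complement. So its largest eigenvalue is $\Delta=\varphi(\eps_1)$. Take $X$ and $X_-$ from Lemma~\ref{lem:gadget}, and put $\mathbf X=X^{\otimes n}$.

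For a positive definite $S$ and a number $\theta>0$, let $S\wedge\theta=(S^{-1}+\theta^{-1}\Id)^{-1}$. This soft minimum is monotone in both arguments, is at most $S$ and at most $\theta\Id$, and satisfies $(\kappa S)\wedge(\kappa\theta)=\kappa(S\wedge\theta)$. Put $\theta_i=\kappa^{bn-i}$, and define
\[
F=\sum_{|P|\le r}PV\big(\mathbf X\wedge\theta_{|P|}\big)V^\dagger P^\dagger,\qquad
G=\Id+\sum_{i=1}^kU_iFU_i^\dagger.
\]
A change at one site can affect both $\mathbf X$ and the number of errors. Because of the soft minimum, the two effects together cost only one factor of $\kappa$.

\begin{lemma}\label{lem:Gstable}
For large $n$, the operator $G$ is stable.
\end{lemma}

\begin{proof}
Fix a site $j$. Let $\mathbf X_j$ be $\mathbf X$ with its $j$-th factor replaced by $X_-$, so that $\mathbf X_j\le\mathbf X\le\kappa\mathbf X_j$. Let $|P|_j$ be the weight of $P$ outside site $j$. Since $|P|$ is $|P|_j$ or $|P|_j+1$,
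\begin{equation}\label{eq:sandwich}
\mathbf X_j\wedge\theta_{|P|_j+1}\ \le\ \mathbf X\wedge\theta_{|P|}\ \le\ \kappa\big(\mathbf X_j\wedge\theta_{|P|_j+1}\big).
\end{equation}
Define
\[
F_j=\sum_{|P|_j\le r-1}PV\big(\mathbf X_j\wedge\theta_{|P|_j+1}\big)V^\dagger P^\dagger.
\]
This operator acts trivially on $\sA_j$, because $\mathbf X_j$ does. It acts trivially on $\sB_j$, because the $j$-th factor of $P$ runs over all Weyl operators while the rest of the summand stays fixed.

Every string that occurs in $F_j$ occurs in $F$, and the remaining strings of $F$ have weight exactly $r$. By~\eqref{eq:sandwich} and Lemma~\ref{lem:code},
\[
F_j\le F\le\kappa F_j+\theta_r\Lambda\,\Id.
\]
We have $k\theta_r\Lambda\le2\Lambda e^{\beta^2n-\beta(c-b)n}$, which is at most $\beta\le\kappa-1$ for large $n$. Hence $G_j=\Id+\sum_iU_iF_jU_i^\dagger$ satisfies $G_j\le G\le\kappa G_j$. It acts trivially on site $j$, since each $U_i$ is a tensor product over the sites.
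\end{proof}

\paragraph{Evaluating the certificate.}
Let $\tau\in\calZ_D$, so that $\tau=\proj{0^n}\otimes\tau_\sB$. We have $\bra{0^n}(\mathbf X\wedge\theta)\ket{0^n}\le\bra{0^n}\mathbf X\ket{0^n}=\Id$ for every $\theta$. Lemma~\ref{lem:code} gives $\Tr(\tau G)\le1+k\Lambda$, and so
\[
\ln\Tr(\tau G)\le\beta^2n+O(\ln n).
\]

On the other hand, $G\ge\Id+U_iV(\mathbf X\wedge\theta_0)V^\dagger U_i^\dagger$ for each $i$. Operator monotonicity gives
\[
\Tr(\rho\ln G)\ge\big\langle\psi^{\otimes n},\ln(\Id+\mathbf X\wedge\theta_0)\,\psi^{\otimes n}\big\rangle
\ge\E\min\{T,\ln\theta_0\}-\ln2,
\]
where $T$ is the value of the observable $\ln\mathbf X$ in the state $\psi^{\otimes n}$. The variable $T$ is a sum of $n$ independent variables in $[-1,1]$. Its mean is at least $n(\beta\varphi(\eps_1)-\beta^2)\ge\beta bn$. Also $\ln\theta_0\ge\beta bn$. Therefore
\[
\Tr(\rho\ln G)\ge\beta bn-\sqrt n-\ln2.
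\]
Lemmas~\ref{lem:stable} and~\ref{lem:Gstable} now give $\dem(\rho,\calZ_D)\ge(1-\beta)(b-\beta)-o(1)$, uniformly in $U_1,\dots,U_k$. This exceeds $\eps_2$ for large $n$, which completes the proof of Theorem~\ref{thm:lower}.\qed

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The second item follows from Theorem~\ref{thm:lower}. For the first, apply Theorem~\ref{thm:upper} with $\eps=\eta=(\eps_2-\varphi(\eps_1))/2$. This handles all $n\ge q$, where $q$ is independent of $n$. For $n<q$, use tomography to learn $\rho$ to trace distance $(\eps_2-\eps_1)/3$. The cost depends only on $q$, $d$ and $\eps_2-\eps_1$. Since $\dem\le\dtr$, it suffices to accept exactly when the estimate is within $(\eps_1+\eps_2)/2$ of $\calP$.
\end{proof}

\end{document}
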